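# Semi-Gradient SARSA Routing Locks onto Rational Switching Lines in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many different routing rules semi-gradient SARSA can end up with in one fixed queueing system. The system has two parallel servers at load $\rho$, a polynomial holding cost of degree at least three, and a separable quadratic value approximation with five weights. For every choice of service rates, discount factor and softmax temperature, the answer as $\rho\to1$ is $(1-\rho)^{-4+o(1)}$. The exponent is as large as possible: it also counts all rules that the approximation can express on the heavy-traffic scale. The cause is arithmetic. Since queue lengths are integers, the mean update develops a potential well next to every switching line with rational slope and a suitable rational offset. Each well contains an equilibrium. For an open set of slopes, each well also captures the stochastic algorithm forever with positive probability, from any initial weights with positive quadratic coefficients.

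## I. Introduction

### A. Motivation

Wu, Yu, Zhang and Jin [1] proposed semi-gradient SARSA (SGS) for routing over parallel servers. They approximate the action value by a sum of functions of the individual queue lengths and route by a softmax rule. With two servers and quadratic features, the learned object is a line in the plane. Jobs go to one server on one side of the line and to the other server on the other side.

The line moves continuously with the weights, but the traffic state lives on a lattice. In heavy traffic the state stays within a few lattice spacings of the line while traveling a long way along it. The training data may therefore be sensitive to how the line sits in the lattice. This suggests two questions:

1. How many different routing rules can SGS settle on in a single system?
2. What distinguishes those rules?

### B. Related Work

For finite models and continuous exploration policies, an equilibrium of the mean update exists [3]. Uniqueness and convergence are known when the policy has a small Lipschitz constant in the weights [4], [5]. Convergence to a region is studied in [6] and, for routing, in [2]. Theorem 1 of [1] asserts convergence to a single weight vector; we compare it with our result in Section IV.

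Multiple and suboptimal equilibria are known from small constructed examples [7]–[9]. Mehta and Meyn [10] recently gave an example with two equilibria for Q-learning even though the features represent the optimal action value exactly. We know of no earlier result that determines the growth rate of the number of equilibria in a standard control model, or shows that it is unbounded there with a fixed number of features.

In queueing, Ayesta et al. [11] show that Q-learning can be unstable on an infinite state space. Our phenomenon is different, since all the policies involved are stabilizing. Van Kempen et al. [12] use the separation between fractions to prove finite regret when a switching slope is learned by estimating service rates. There, rationality is an assumption on the target slope. Here the algorithm itself selects rational slopes.

We use several classical ideas:

- state-space collapse and its proof by drift [13], [14];
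- stochastic decomposition of a queue length [15];
- Fourier bounds for sums along a rotation [16];
- the Poisson-equation method and lock-in estimates for stochastic approximation [17], [18].

The phenomenon resembles the pinning of gradient flows by fine-scale oscillations of an energy [19].

### C. Methodology and Contribution

Suppose that the switching line has slope close to $p/q$. If the line is displaced, the mean position of the traffic follows in steps of size $1/q$. The temporal-difference (TD) error is orthogonal to quadratic functions of the total queue length, so it would not register an affine displacement. It does register the staircase. The resulting force on the line has order $1/q$, whereas the remaining terms, including the preference of the cost for one slope over another, have order about $1-\rho$. We show that this force is the gradient of an explicit potential with a well.

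The contributions are as follows.

1. We compute the staircase response of the stationary traffic, uniformly for denominators almost as large as $(1-\rho)^{-1}$.
2. We construct equilibria at all rational slopes in the limit, and traps for the stochastic algorithm on an open set of slopes.
3. We determine the exact growth exponent of the number of resulting routing rules.

Section II gives the model. Section III states and proves the main result. Section IV gives examples, and Section V concludes.

## II. Modeling and Formulation

### A. System modeling

Two exponential servers have rates $\mu_1,\mu_2>0$, normalized so that $\mu_1+\mu_2=1$. Arrivals are Poisson with rate $\lambda=\rho=e^{-\varepsilon}$, so $\varepsilon\sim1-\rho$. The state is $x\in\mathbb Z_{\ge0}^2$, and its *level* is $|x|=x_1+x_2$. The unused capacity is
$$\mu^0(x)=\mu_1\mathbb I_{\{x_1=0\}}+\mu_2\mathbb I_{\{x_2=0\}}.$$
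The *boundary* is the set where $\mu^0>0$.

### B. MDP formulation

As in [1], an action $a\in\{1,2\}$ is drawn at every transition epoch. The state then jumps to $x+e_a$ at rate $\lambda$, and to $x-e_n$ at rate $\mu_n\mathbb I_{\{x_n>0\}}$. If $x'$ is the next state and $\tau$ is the holding time, the one-step cost is $C(x')\tau$.

**Assumption 1.** $C$ is a polynomial of degree $d\ge3$ with nonnegative coefficients, and $C(x)>0$ for $x\ne0$.

Let $h(\theta)>0$ be the value at $(\theta,1-\theta)$ of the degree-$d$ part of $C$, for $0<\theta<1$.

We use the separable quadratic approximation
$$\hat Q(x,a;w)=w^T\phi(x+e_a),\qquad \phi(z)=(1,\ \varepsilon z_1,\ \varepsilon z_2,\ \varepsilon^2z_1^2,\ \varepsilon^2z_2^2)^T .$$
The factors $\varepsilon$ make the features of order one in steady state. They do not affect which functions $\hat Q$ are equilibria. The policy is $\pi_w(a|x)\propto\exp(-\hat Q(x,a;w)/\iota)$, with temperature $\iota>0$. On $\mathcal W=\{w:w_4,w_5>0\}$ it takes the form
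$$\pi_w(1|x)=\frac1{1+e^{y/\eta}},\qquad y=x_1-\ell(|x|),\qquad \eta=\frac{\iota}{2\varepsilon^2(w_4+w_5)} .\tag{1}$$
The *switching line* $\ell$ is affine, with slope $\vartheta(w)=w_5/(w_4+w_5)$.

Put $L=\log^2(1/\varepsilon)$. The *routing table* of $w$ is
$$\{x:\ |x|\le L/\varepsilon,\ \hat Q(x,1;w)<\hat Q(x,2;w)\}.$$
For the policies constructed below, the stationary probability of $|x|>L/\varepsilon$ is smaller than every power of $\varepsilon$.

### C. Learning algorithm

Fix $\gamma\in(0,1)$. SGS draws $a[k+1]$ from $\pi_{w[k]}(\cdot|x[k+1])$. With $z[k]=x[k]+e_{a[k]}$, it updates
$$\begin{aligned}
w[k+1]&=w[k]+\alpha_k\Delta[k]\,\phi(z[k]),\\
\Delta[k]&=C(x[k+1])\tau_k+w[k]^T\big(\gamma\phi(z[k+1])-\phi(z[k])\big).
\end{aligned}\tag{2}$$
The algorithm of [1] also keeps the leading weights above a fixed floor. This makes no difference to our result; see the remark after Lemma 8.

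**Assumption 2.** The step sizes are deterministic, positive and nonincreasing, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

For $w\in\mathcal W$, let $\bar\delta(w)=\mathsf E_w[\Delta\,\phi(z)]$ be the stationary mean update with $w$ frozen. An *equilibrium* is a zero of $\bar\delta$.

A *trap* is a compact set $\mathcal T=\{V\le c_2\}\subset\mathcal W$, where $V$ is smooth and constant outside a compact set, such that for some $c_1<c_2$ the *core* $\{V<c_1\}$ is nonempty and
$$\nabla V^T\bar\delta<0\quad\text{on }\{c_1\le V\le c_2\}.$$
In particular, a trap contains an attractor of the ODE $\dot w=\bar\delta(w)$.

## III. Rational Locking

Write $\|\cdot\|_{\mathbb Z}$ for the distance to the nearest integer. For coprime integers $0<p<q$, define
$$\sigma(p/q)=\sum_{1\le l\le q/2}\frac1{l\,\|lp/q\|_{\mathbb Z}} .$$
Then $2\le\sigma\le2q$, the upper bound following from Cauchy–Schwarz. Given $\beta\in(0,1/4)$, call an integer triple $(p,q,j)$ *admissible* if
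$$q\,\sigma(p/q)\le\varepsilon^{-1+\beta},\qquad 0\le j/q\le\varepsilon^{-1+\beta}.\tag{3}$$
Every fixed triple with $j\ge0$ is admissible for small $\varepsilon$.

We say that $w$ is *locked* to $(p,q,j)$ if $|\vartheta(w)-p/q|\le K_0\varepsilon/q$ and
$$\hat Q(x,1;w)<\hat Q(x,2;w)\iff qx_1\le p|x|+j\qquad\text{whenever }|x|\le\frac1{K_0\varepsilon}.$$
Here $K_0\ge1$ is a constant, fixed in the proof, that depends only on $d$.

**Theorem 1 (Rational locking).** *Fix $\mu_1,\mu_2,C,\gamma,\iota$, and let Assumptions 1 and 2 hold. There is an open set $\Theta\subset(0,1)$, containing $1/2$ and every zero of $h'$, with the following property. For every compact interval $I\subset(0,1)$, every $\beta\in(0,1/4)$ and all sufficiently small $\varepsilon$, each admissible triple with $p/q\in I$ satisfies:*

1. *Some equilibrium is locked to $(p,q,j)$.*
2. *If $I\subset\Theta$, there is a trap $\mathcal T$ all of whose points are locked to $(p,q,j)$.*
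3. *From every $x[0]$, $a[0]$ and $w[0]\in\mathcal W$, the iterates (2) enter this trap and remain in it forever with positive probability. If $w[0]$ is in its core, the probability of ever leaving tends to zero as $\sum\alpha_k^2\to0$.*

*Moreover, each of the following numbers is $\varepsilon^{-4+o(1)}$: the number of routing tables of equilibria; the largest number of traps no two of which share a routing table; and the number of routing tables of all $w\in\mathbb R^5$.*

The proof has four steps. i) Lemmas 1 and 2 give ergodicity and state-space collapse. ii) Lemmas 3–5 compute the response of the traffic to a small displacement of a rational line. iii) Lemmas 6 and 7 identify the limiting mean update. iv) Lemma 8 passes from traps to the stochastic algorithm. Throughout, $c$ and $K$ are positive constants whose values may change.

### A. Ergodicity and State-Space Collapse

The first lemma concerns a fixed $\varepsilon$. Let $P_w$ be the transition kernel of the state-action chain, and put $H_w(x,a)=\mathsf E_w[\Delta\,\phi(z)\mid x,a]$. Call a family of functions *tame* if, for every $\nu>0$, it is uniformly $O(e^{\nu|x|})$.

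**Lemma 1.** *Let $\mathcal T\subset\mathcal W$ be compact. There is $b\in(0,1)$ such that, for every small $\nu>0$, the function $U(x)=e^{\nu|x|}+e^{\nu x_1/b}+e^{\nu x_2/b}$ satisfies*
$$\mathsf E_w[U(x')\mid x]\le(1-c)U(x)+K,\qquad w\in\mathcal T.\tag{4}$$
*The chains are positive recurrent, and $\bar\delta$ is Lipschitz on $\mathcal T$. There are solutions of $g_w-P_wg_w=H_w-\bar\delta(w)$ such that both $g_w$ and $(g_w-g_{w'})/\|w-w'\|$ are tame.*

*Proof:* Choose $b'<b<1$ so that all slopes lie in a compact subset of $(1-b',b')$, and let $|x|$ be large. If $x_n\ge b'|x|$, an arrival joins queue $n$ with probability $o(1)$, so $e^{\nu x_n/b}$ contracts in mean by a fixed factor. Otherwise that term is $o(U)$. For $\nu<\varepsilon$, the term $e^{\nu|x|}$ contracts off the boundary and is $o(U)$ on it. This proves (4), and positive recurrence follows by irreducibility.

From any fixed finite set, the pair $(x,a)=(0,1)$ is reached in a bounded number of steps with probability bounded below on $\mathcal T$. Hence (4) bounds the expected sum of $U$ until that pair is hit by $KU(x)$. The regenerative formula [20, Ch. 17] therefore solves the Poisson equation for tame data with a tame solution. It is the only tame solution that vanishes at $(0,1)$.

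Apply this to $H_w$ to obtain $g_w$. Then
$$(\mathrm{Id}-P_w)(g_w-g_{w'})=H_w-H_{w'}+(P_w-P_{w'})g_{w'}-\big(\bar\delta(w)-\bar\delta(w')\big).$$
Also $|\pi_w(a|x)-\pi_{w'}(a|x)|\le K(1+|x|)\|w-w'\|$. Taking stationary means shows that $\bar\delta$ is Lipschitz. Solving the displayed equation gives the last assertion. $\square$

In Lemmas 2–7 we let $\varepsilon\to0$, and all estimates are uniform over admissible triples with $p/q\in I$. A quantity is *negligible* if it is $O(e^{-cL})$. Multiplication by a power of $1/\varepsilon$ preserves this property. The notation $\tilde O$ hides powers of $L$. Put
$$\begin{gathered}
\theta=p/q,\qquad\bar\theta=1-\theta,\qquad \ell_k(s)=\frac{ps+j+k}{q},\qquad \langle f\rangle=\int_0^\infty f(t)e^{-t}dt,\\
s_0=\frac{j/q+1/2-\theta}{\bar\theta},\qquad X(s)=\varepsilon(s+1-s_0).
\end{gathered}$$
The line $x_1=\ell_0(|x|)$ enters the quadrant within $O(1)$ of the point $x^\circ=(s_0,0)$. By (3), $\varepsilon s_0\to0$.

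Let $\mathbb S=(0,1)\times(0,\infty)$. A *near-rational policy* is a policy (1) with
$$\ell(s)=\ell_0(s)+\frac{uX(s)+v}{q},\qquad 0<\eta\le K\varepsilon,\tag{5}$$
where $(v,u)$ ranges over a fixed compact subset of $\mathbb S$. For a state $x$, write
$$S=|x|,\qquad X=X(S),\qquad Y=x_1-\ell_0(S).$$

We also use the uniformized chain. It is driven by independent events: an arrival with probability $\lambda/(1+\lambda)$, or a service at queue $n$ with probability $\mu_n/(1+\lambda)$. A service at an empty queue does nothing. Its invariant law $\varpi$ is that of the continuous-time system.

**Lemma 2.** *Under a near-rational policy:*

*(a) The uniformized chain satisfies $\mathsf Ee^{c|y[k]|}\le e^{c|y[0]|}+K$ for all $k$, and $\mathsf E_\varpi e^{c|y|}\le K$.*

*(b) On the boundary, $|y|\ge c\|x-x^\circ\|-K$. Also $\mathsf E_\varpi\mu^0=1-\lambda$.*

*(c) We have $\varpi(S=s)\le\varepsilon$ for all $s$, and $\varpi(S<s_0-L)$ is negligible. There is $\Gamma=\varepsilon(1+O(\varepsilon L))$ such that $\varpi(S=s)=\Gamma e^{-X(s)}$ for all $s\ge s_0+L$, up to negligible relative error.*

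*Proof:* The increments of $y$ are bounded by one. If $y\ge1$, an arrival joins queue 1 with probability $o(1)$. So $1+\lambda$ times the mean increment is at most
$$-\theta\lambda+\theta\mu_2+o(1)=-\theta\mu_1+o(1),$$
including on the boundary. If $y\le-1$, it is at least $\bar\theta\mu_2-o(1)$. Thus $e^{c|y|}$ has a uniform geometric drift for small $c$, which gives (a).

On the boundary, $y=s-\ell(s)$ or $y=-\ell(s)$. The first expression vanishes at $s_0+O(1)$. The second has modulus at least $\theta s+j/q$. This gives the inequality in (b).

Let $J(s)=\mathsf E_\varpi[\mu^0;S=s]$. Balance between adjacent levels reads $\varpi(S=s)=\lambda\varpi(S=s-1)+J(s)$. Therefore
$$\sum_sJ(s)=1-\lambda,\qquad \varpi(S=s)=\sum_{s'\le s}J(s')\lambda^{s-s'}.\tag{6}$$
By (a) and (b), $J(s)\le Ke^{-c|s-s_0|}$. Part (c) follows with $\Gamma=\sum_sJ(s)e^{X(s)}$. $\square$

Thus $X$, $y$ and $Y$ have uniformly exponential tails, and the boundary has probability $O(\varepsilon)$. The invariant law at transition epochs is
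$$\varpi(x)\,\frac{1+\lambda-\mu^0(x)}{2\lambda}.\tag{7}$$
For a quantity bounded by a polynomial in $|X|$ and $|Y|$, switching between these two laws, or discarding the boundary, changes its mean by $\tilde O(\varepsilon)$. Under either law, $\mathsf Ef(X)=\langle f\rangle+\tilde O(\varepsilon)$ for polynomials $f$ with bounded degree and coefficients.

### B. Lattice Response of the Traffic

Given a line $\ell^\star$ of slope $\theta$, its *free chain* is the uniformized chain on $\mathbb Z^2$ with two changes. Every service removes a job, and an arrival joins queue 1 exactly when $x_1\le\ell^\star(|x|)$. Put $n_*=\lceil L^3\rceil$.

**Lemma 3.** *Start two free chains for the same line on the same level, each within $2L$ of the line, and drive them by the same events. Except with negligible probability, they coincide after $n_*$ steps.*

*Proof:* The levels stay equal, and the gap in $x_1$ never increases or changes sign. Let $y^\star=x_1-\ell^\star(|x|)$ for the upper chain. A nonzero gap decreases by one whenever an arrival occurs with $y^\star\in(0,1]$.

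The process $y^\star$ has a uniform drift toward this interval and cannot jump over it. On each visit, an arrival has probability at least $1/3$. Hence, from any two positions within $3L$ of the line, the mean meeting time is at most $KL$.

As in Lemma 2(a), both chains stay within $3L$ of the line for $n_*$ steps, except with negligible probability. Apply Markov's inequality on $L$ successive blocks of length $2KL$. $\square$

The next lemma shows that small displacements of the line have almost no effect on the total queue length.

**Lemma 4.** *For two near-rational policies with the same triple, the stationary laws of $(S,\mu^0)$ differ by $O(\varepsilon^9)$ in total variation.*

*Proof:* Choose a constant $X_0>0$ such that $uX+v\in[c,1-c]$ whenever $X\le X_0$. On those levels $|y|\ge c/q\ge L\eta$. So both policies follow the rule "queue 1 iff $x_1\le\ell_0(S)$" there, except with probability $e^{-L}$ per decision.

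Let $\mathcal B$ be the set of states within $A\log(1/\varepsilon)$ of $x^\circ$. By Lemma 2, we may fix $A$ so that the boundary outside $\mathcal B$ has mass $O(\varepsilon^{10})$ under both policies.

*Coupling.* Start both chains at the same state of $\mathcal B$ and use the same events. Let $T=e^{c'L}$ with $c'$ small. By union bounds, the following hold up to time $T$ outside an event of negligible probability:

- both chains have $|y|\le L$;
- all decisions with $X\le X_0$ follow the common rule;
- whenever the chains are on the same level with $X\le X_0$, the free chains for $\ell_0$ started from their states meet within $n_*$ steps.

We claim that the levels then always agree, and that the states agree whenever $X\le X_0/2$. Argue by induction on time. Equal states can separate only when $X>X_0$. The descent from $X_0$ to $X_0/2$ takes more than $n_*$ steps, during which both chains are free, so they meet again. Levels can separate only on the boundary. The boundary is visited only when $X\le X_0/2$, where the states agree. This proves the claim.

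*Comparison on $\mathcal B$.* For distinct $x,x'\in\mathcal B$, let $\mathsf p_{xx'}$ be the probability, starting at $x$, of hitting $x'$ before returning to $x$. Every positive recurrent chain satisfies
$$\varpi(x)\mathsf p_{xx'}=\varpi(x')\mathsf p_{x'x}.$$
One can go from $x$ to $x'$ by greedily routed arrivals until the state dominates $x'$, followed by services. This takes $O(\log(1/\varepsilon))$ steps, each of probability at least $c$. Thus $\mathsf p_{xx'}\ge\varepsilon^K$.

Some boundary state in $\mathcal B$ has mass at least $\varepsilon^2$, so every state in $\mathcal B$ has mass at least $\varepsilon^K$. Its mean return time is then at most $\varepsilon^{-K}$, and the return time exceeds $T$ with negligible probability. The coupling shows that the two policies have the same $\mathsf p_{xx'}$, up to negligible relative error. Their invariant laws are therefore proportional on $\mathcal B$, to the same accuracy.

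Both laws satisfy $\mathsf E\mu^0=1-\lambda$, so the constant of proportionality is $1+O(\varepsilon^9)$. Their restrictions to the boundary thus differ by $O(\varepsilon^{10})$. Equation (6) completes the proof. $\square$

**Lemma 5 (Staircase response).** *There is $\bar m=\tilde O(1)$, independent of $(v,u,\eta)$, such that for polynomials $f$ with bounded degree and coefficients,*
$$\mathsf E[f(X)Y]=\bar m\langle f\rangle+\frac1q\big\langle f(t)\lfloor ut+v\rfloor\big\rangle+\tilde O(\varepsilon\sigma),\tag{8}$$
$$\mathsf E[f(X)\mathbb I_{\{a=1\}}]=\mu_1\langle f\rangle+\tilde O(\varepsilon).\tag{9}$$
*These hold under either stationary law. By (3), both errors are $o(1/q)$.*

*Proof:* It suffices to work under $\varpi$.

*Exceptional levels.* Put $k(s)=\lfloor uX(s)+v\rfloor$, and call $s$ *soft* if $\|\ell(s)\|_{\mathbb Z}<L\eta$. On any other level, the policy follows the rule "queue 1 iff $x_1\le\ell_{k(s)}(s)$" with probability at least $1-e^{-L}$.

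If $s$ is soft, there is an integer $k$ with
$$|uX(s)+v-k|<qL\eta,\qquad ps+j+k\equiv0\pmod q .$$
For each $k$, this confines $s$ to one residue class modulo $q$ in an interval of length $O(qL)$. So only $O(L^2)$ levels with $X\le2L$ are soft.

Call $s$ *good* if $s\ge s_0+3n_*$, $X(s)\le L$, and the interval $[s-n_*,s+n_*]$ contains no soft level and no change of $k(\cdot)$. All but $O(L^5)$ levels in $[s_0-L,s_0+L/\varepsilon]$ are good. By Lemma 2, the levels that are not good contribute $\tilde O(\varepsilon)$ to (8).

*Good levels.* Let $\omega$ be a word of $n_*$ events, and let $N(\omega)$ be its number of arrivals minus its number of services. Run the free chain for the line $s\mapsto\theta s+t$ along $\omega$, starting on level $-N(\omega)$ with $x_1=\lfloor t-\theta N(\omega)\rfloor$. Denote its final first coordinate by $\Phi(t,\omega)$.

Raising the line and the starting point preserves the order of two free chains. Hence $\Phi$ is nondecreasing in $t$. Also $\Phi(t+1,\omega)=\Phi(t,\omega)+1$ and $|\Phi-t|\le n_*+1$. The weights $\mathsf P(\omega)\lambda^{-N(\omega)}$ sum to one, so
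$$m(t)=\sum_\omega\mathsf P(\omega)\lambda^{-N(\omega)}\big(\Phi(t,\omega)-t\big)$$
is $1$-periodic, is $\tilde O(1)$, and has variation at most $2$ per period.

Observe the stationary chain at times $-n_*,\dots,0$, and suppose that $S[0]=s$ is good. Outside an event of negligible probability, it has $|y|\le L$, avoids the boundary, and moves as the free chain for $\ell_{k(s)}$. Lemma 3 then gives $x_1[0]=\Phi(\ell_{k(s)}(s),\omega)$.

The word $\omega$ is independent of $S[-n_*]$. By Lemma 2(c), $\varpi(S=s-N(\omega))=\lambda^{-N(\omega)}\varpi(S=s)$ up to negligible relative error. Consequently, up to negligible error,
$$\mathsf E[Y\mid S=s]=m(\ell_{k(s)}(s))+k(s)/q .$$
Summing over levels gives
$$\mathsf E[f(X)Y]=\varepsilon\!\!\sum_{0\le X(s)\le L}\!\!f(X(s))e^{-X(s)}\Big(m(\ell_{k(s)}(s))+\frac{k(s)}q\Big)+\tilde O(\varepsilon).\tag{10}$$

*Averaging.* Set $\bar m=q^{-1}\sum_{i=0}^{q-1}m(i/q)$. By the variation bound, the discrete Fourier coefficients of $i\mapsto m(i/q)$ satisfy $|\hat m_l|\le1/(2|l|)$ for $0<|l|\le q/2$. A sum of $e^{2\pi\mathrm i\,lps/q}$ over consecutive $s$ has modulus at most $1/(2\|lp/q\|_{\mathbb Z})$. Thus, for fixed $k$, every sum of $m(\ell_k(s))-\bar m$ over consecutive $s$ has modulus at most $\sigma$.

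Apply summation by parts on each of the $O(L)$ intervals where $k(s)$ is constant. This replaces $m$ by $\bar m$ in (10), with error $\tilde O(\varepsilon\sigma)$. The remaining Riemann sum gives (8).

Finally, let primes denote the next state. Stationarity of $f(X)Y$ gives $\mathsf E[f(X)(Y'-Y)]=O(\varepsilon)$. Off the boundary,
$$(1+\lambda)\mathsf E[Y'-Y\mid x]=\lambda\pi(1|x)-\mu_1+\theta(1-\lambda).$$
This proves (9). $\square$

### C. The Limiting Mean Update

Let $r(t)$ be $t^d$ minus its orthogonal projection onto the quadratics in $L^2(e^{-t}dt)$. Let $a_d$ be the coefficient of $t^2$ in that projection. For $0\le v\le1$ and $u>0$, define
$$\Psi(v,u)=\Big\langle r(t)\sum_{k\ge1}(ut+v-k)_+\Big\rangle,\qquad\text{so that}\quad \nabla\Psi=\big\langle r(t)\,(1,t)^T\lfloor ut+v\rfloor\big\rangle .\tag{11}$$

**Lemma 6.** *We have $a_d>0$. The function $\Psi$ is smooth on $\mathbb S$ and takes negative values. For each $c_*<0$, the set $\{\Psi\le c_*\}$ is a compact subset of $\mathbb S$.*

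*Proof:* Put $R(x)=\int_x^\infty(t-x)r(t)e^{-t}dt$. Then
$$\Psi(v,u)=u\sum_{k\ge1}R\big((k-v)/u\big).\tag{12}$$
Let $\mathsf g_n(x)=x^{n-1}e^{-x}/(n-1)!$ for $x\ge0$, extended by zero. Integration over $[x,\infty)$ maps $\mathsf g_n$ to $\mathsf g_1+\dots+\mathsf g_n$. Orthogonality gives $R(0)=R'(0)=\int_0^\infty R=0$. These facts force
$$R=d!\sum_{n=4}^{d+1}(d+2-n)(\mathsf g_n-\mathsf g_3).\tag{13}$$
The coefficient of $\mathsf g_3$ also equals $d!(d-1)-2a_d$, so $a_d=d!\,d(d-1)/4$.

Smoothness follows from (12). By (13), $R(x)<0$ for small $x>0$. Taking $v=1-ux$ and $u$ small gives $\Psi<0$.

As $u\to0$, (12) gives $\Psi\to0$ uniformly in $v$. The same holds as $u\to\infty$. Indeed, with $\{z\}$ the fractional part of $z\ge0$,
$$\sum_{k\ge1}(z-k)_+=\tfrac12z(z-1)+\tfrac12\{z\}(1-\{z\}).$$
The quadratic term and the mean of the periodic term are orthogonal to $r$. One integration by parts bounds the rest by $O(1/u)$.

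It remains to show that $\Psi\ge0$ when $v\in\{0,1\}$. By (12) and (13), it is enough to prove
$$\sum_{k\ge1}\mathsf g_n(kt)\ge\sum_{k\ge1}\mathsf g_3(kt)\qquad(n\ge4,\ t>0).\tag{14}$$
For $t\le2\pi$, put $\omega_l=2\pi l/t$, so $\omega_l\ge1$ for $l\ge1$. By Poisson summation, $t$ times the difference of the two sides is
$$2\sum_{l\ge1}\operatorname{Re}\big[(1+\mathrm i\omega_l)^{-n}-(1+\mathrm i\omega_l)^{-3}\big]\ge2\sum_{l\ge1}\frac{-(1+\omega_l^2)+(3\omega_l^2-1)}{(1+\omega_l^2)^3}\ge0 .$$

For $t\ge6$, note that $\mathsf g_n$ is the convolution of $\mathsf g_4$ with a probability measure. Every translate of $t\mathbb Z$ meets $[1,1+t]$, and $\mathsf g_4$ is unimodal with $\mathsf g_4(7)<\mathsf g_4(1)$. So the left side of (14) is at least
$$\mathsf g_4(1+t)=\frac{(1+t)^3}{3et^2}\,\mathsf g_3(t)\ge1.1\,\mathsf g_3(t).$$
The right side equals $\mathsf g_3(t)(1+e^{-t})/(1-e^{-t})^3$, which is at most $1.02\,\mathsf g_3(t)$. $\square$

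We now choose coordinates adapted to the rational line. For $z=x+e_a$, put
$$Z_1=\varepsilon(z_1-s_0),\qquad Z_2=\varepsilon z_2,\qquad D=\bar\theta Z_1-\theta Z_2 .$$
The definition of $s_0$ gives
$$Z_1+Z_2=X,\qquad D=\varepsilon\big(Y+\mathbb I_{\{a=1\}}-\tfrac12\big).\tag{15}$$
With $\kappa=2a_dh(\theta)/(\theta\bar\theta)$, define
$$\psi=\Big(1,\ \ X,\ \ X^2+\frac{D^2}{\theta\bar\theta},\ \ -\kappa D,\ \ -\kappa\Big(XD+\frac{\bar\theta-\theta}{2\theta\bar\theta}D^2\Big)\Big)^T .$$
The third entry equals $Z_1^2/\theta+Z_2^2/\bar\theta$, and the fifth equals $-\kappa(\bar\theta^2Z_1^2-\theta^2Z_2^2)/(2\theta\bar\theta)$. Hence $\psi=A\phi$ for a matrix $A=A_0(\theta)+o(1)$, where $A_0$ is continuous and invertible.

Put $G(\theta)=(A_0A_0^T)^{-1}$. At $\theta=1/2$, the first three rows of $A_0$ are symmetric under exchange of the servers, and the last two are antisymmetric. Therefore $G(1/2)$ is block diagonal, with blocks of sizes three and two.

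Finally, set
$$\chi(t)=(1,t,t^2)^T,\qquad M=\langle\chi\chi^T\rangle\succ0,\qquad B(v,u)=\big\langle t^{d-1}\chi(t)\lfloor ut+v\rfloor\big\rangle .$$

**Lemma 7.** *There is $\xi^*\in\mathbb R^3$, depending on $\varepsilon$ and the triple, with the following property. Parameterize the weights by $\zeta=(b,v,u)\in\mathbb R^3\times\mathbb R^2$ through*
$$w^T\phi=\frac{\xi^T\psi}{(1-\gamma)(1+\lambda)\varepsilon^d},\qquad \xi=(\xi^*,0,0)+\frac\varepsilon q\,\zeta .$$
*Uniformly on compact subsets of $\mathbb R^3\times\mathbb S$, the policy $\pi_w$ is near-rational with parameters $(v,u)+o(1)$. After a constant rescaling of time, $\dot w=\bar\delta(w)$ becomes*
$$\dot\zeta=G(\theta)F_\theta(\zeta)+o(1),\qquad F_\theta(\zeta)=\begin{pmatrix}-Mb+h'(\theta)B(v,u)\\ -\kappa h(\theta)\nabla\Psi(v,u)\end{pmatrix}.\tag{16}$$

*Proof:* For random variables, $O(\cdot)$ denotes a bound in every finite moment norm. Expansion about the line $\ell_0$ gives
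$$\varepsilon^dC(x)=C_0(X)+\varepsilon C_1(X)Y+O(\varepsilon^2).\tag{17}$$
The polynomials $C_0$ and $C_1$ do not depend on the policy. Their coefficients are within $o(1)$ of those of $h(\theta)t^d$ and $h'(\theta)t^{d-1}$, respectively.

*Centering.* Write $P(t)=\xi_{1:3}^T\chi(t)$ and
$$\Delta_0=(1+\lambda)\tau C_0(X')+\frac{\gamma P(X')-P(X)}{1-\gamma}.$$
Under the reference policy $(v,u,\eta)=(1/2,1,\varepsilon)$, the stationary mean of $\Delta_0\chi(X)$ is an affine function $f_\varepsilon-M_\varepsilon\xi_{1:3}$. Lemma 2 gives $M_\varepsilon=M+o(1)$ and $f_\varepsilon=h(\theta)\langle t^d\chi\rangle+o(1)$.

By (7), the law of $(X,X',\tau)$ is determined by the $\varpi$-law of $(S,\mu^0)$. Lemma 4 and Cauchy–Schwarz therefore give
$$\mathsf E[\Delta_0\chi(X)]=f_\varepsilon-M_\varepsilon\xi_{1:3}+O(\varepsilon^4)\tag{18}$$
for bounded $\xi$, under every near-rational policy. Define
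$$\xi^*=M_\varepsilon^{-1}\big(f_\varepsilon+\varepsilon\bar m\langle C_1\chi\rangle\big).$$
Then $\xi_3=a_dh(\theta)+o(1)$, and $r_\varepsilon:=C_0-P=h(\theta)r+o(1)$ coefficientwise.

*The policy.* By (15), the value of $\xi^T\psi$ at $a=1$ minus its value at $a=2$ is exactly
$$\varepsilon^2\Big[\frac{2\xi_3-\kappa(\bar\theta-\theta)\xi_5}{\theta\bar\theta}\,Y-\kappa\,\frac{uX+v}{q}\Big].$$
The coefficient of $Y$ in the bracket is $\kappa+o(1)$. So the policy has the form (5), with parameters $(v,u)+o(1)$ and $\eta=O(\varepsilon^{d-2})=O(\varepsilon)$. Since $B$ and $\nabla\Psi$ are continuous, the $o(1)$ change of parameters will not affect (16).

*The first three coordinates.* We have $D=O(\varepsilon)$ and $\xi_4,\xi_5=O(\varepsilon)$, so $\xi^T\psi=P(X)+O(\varepsilon^2)$. The scaled TD error $\tilde\Delta=(1+\lambda)\varepsilon^d\Delta$ thus satisfies
$$\tilde\Delta=\Delta_0+\varepsilon(1+\lambda)\tau C_1(X')Y'+O(\varepsilon^2).\tag{19}$$
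Given $x$, the holding time is independent of the actions and the next state. Off the boundary, $(1+\lambda)\tau$ has conditional mean one. Using $|X'-X|=\varepsilon$ and stationarity, we get
$$\mathsf E[(1+\lambda)\tau C_1(X')Y'\chi(X)]=\mathsf E[C_1(X)\chi(X)Y]+\tilde O(\varepsilon).$$
Also $\psi_{1:3}=\chi(X)+O(\varepsilon^2)$. Equations (8), (18), (19) and the definition of $\xi^*$ now give
$$\mathsf E[\tilde\Delta\psi_{1:3}]=\frac\varepsilon q\big(-Mb+h'(\theta)B+o(1)\big).\tag{20}$$

*The last two coordinates.* To lower accuracy, (19) gives $\mathsf E[\tilde\Delta\psi_{1:3}]=\langle r_\varepsilon\chi\rangle+\tilde O(\varepsilon)$. Comparison with (20) shows that
$$\langle r_\varepsilon\chi\rangle=\tilde O(\varepsilon).\tag{21}$$
By (15) and (19),
$$\mathsf E[\tilde\Delta\psi_{4:5}]=-\kappa\varepsilon\,\mathsf E\Big[r_\varepsilon(X)(1,X)^T\big(Y+\mathbb I_{\{a=1\}}-\tfrac12\big)\Big]+\tilde O(\varepsilon^2).$$
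Apply Lemma 5. By (21), the constant $\bar m+\mu_1-1/2$ contributes only $\tilde O(\varepsilon^2)$. The staircase term and (11) give
$$\mathsf E[\tilde\Delta\psi_{4:5}]=\frac\varepsilon q\big(-\kappa h(\theta)\nabla\Psi+o(1)\big).\tag{22}$$

Finally, $w$ is a positive multiple of $A^T\xi$, and $\phi=A^{-1}\psi$. So $\dot\xi$ is a constant positive multiple of $(AA^T)^{-1}\mathsf E[\tilde\Delta\psi]$. Equations (20) and (22) give (16). $\square$

### D. Capture of the Stochastic Iterates

Here $\varepsilon$ is fixed, and constants may depend on it.

**Lemma 8.** *Every trap has the properties in part 3 of Theorem 1. If $w[0]\in\mathcal T$ and $T$ is the exit time from $\mathcal T$, then also*
$$\sup_k\mathsf E[U(x[k]);\,T\ge k]<\infty.\tag{23}$$

*Proof:* On $\{T\ge k\}$ with $k\ge1$, the action $a[k]$ is drawn using $w[k-1]\in\mathcal T$. Iterating (4) therefore proves (23).

*Staying.* Write $\Xi_k=(x[k],a[k])$ and $f(w,\Xi)=\nabla V(w)^Tg_w(\Xi)$. For $k<T$, Taylor's formula and Lemma 1 give
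$$V(w[k+1])-V(w[k])=\alpha_k(\nabla V^T\bar\delta)(w[k])+E_k,$$
$$E_k=\alpha_k\mathsf m_{k+1}+\alpha_k\big(f(w[k],\Xi_k)-f(w[k],\Xi_{k+1})\big)+O\big(\alpha_k^2\|\Delta[k]\phi(z[k])\|^2\big),$$
where $\mathsf m_{k+1}$ is a martingale difference. By (23) and tameness, all the factors here have bounded second moments on $\{k<T\}$.

Put $\Lambda^2=\sum\alpha_k^2$. By Doob's inequality, the maximal partial sum of the martingale terms has mean $O(\Lambda)$. The Taylor remainders contribute $O(\Lambda^2)$.

Sum the middle terms by parts. The endpoint terms have a supremum of mean $O(\Lambda)$, by summing their squares. Changes in $\alpha_k$ contribute $O(\alpha_0)$, by monotonicity. Changes in $w[k]$ contribute $O(\Lambda^2)$, by the Lipschitz bound in Lemma 1. Hence
$$\mathsf E\sup_{l\le T}\Big|\sum_{k<l}E_k\Big|\le K(\Lambda+\Lambda^2).$$

Suppose that $w[0]$ is in the core and $T<\infty$. After the last visit to the core before $T$, the drift terms are negative. So
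$$c_2-c_1\le K\alpha_0+2\sup_{l\le T}\Big|\sum_{k<l}E_k\Big|.$$
For small $\Lambda$, Markov's inequality gives
$$\mathsf P(T<\infty)\le K\Lambda,\tag{24}$$
where $K$ depends on $x[0]$ but not on the point of the core or on the step sizes.

*Reaching the core.* Every feasible finite sequence of states and actions has positive probability. The holding times have positive densities, and the weights depend continuously on them. By (24), it suffices to construct finite trajectories that end in the core, at one fixed traffic state, at arbitrarily late times.

Fix $w^\dagger$ in the core. Choose $\underline w\in\mathcal W$ strictly below both $w[0]$ and $w^\dagger$ in every coordinate. For large $m$ and all $z,z'$ within distance $10$ of $(m,m)$,
$$\phi(z)-\gamma\phi(z')\ge0,\qquad \underline w^T\big(\phi(z)-\gamma\phi(z')\big)\ge2 .$$
In this region, whenever $w\ge\underline w$, a suitable positive holding time gives $\Delta$ any prescribed value in $[-1,1]$.

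First reach $(m,m)$ by arrivals, with holding times long enough that $\Delta\ge0$. No weight decreases during this phase. Then repeat the following loop: three arrivals to queue 1, three arrivals to queue 2, and six services returning to $(m,m)$.

The feature vectors of the first five steps span $\mathbb R^5$, because a separable quadratic vanishing at those five points is zero. So a loop ending at time $k$ can add to $w$ any vector of norm at most $c\min(\alpha_k,1)$. The intermediate displacements are at most a constant multiple of that norm.

Since the step sizes are nonincreasing and have infinite sum, finitely many loops move $w$ along a segment to $w^\dagger$, keeping $w\ge\underline w$. Further loops with $\Delta=0$ hold it there as long as required. $\square$

*Remark.* Suppose that the initial leading weights exceed the floor $w_l$ of [1]. In the traps constructed below, $w_4$ and $w_5$ have order $\varepsilon^{-d}$, so we may take $\underline w_4,\underline w_5>w_l$. The floor is then inactive on the capturing trajectories.

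### E. Proof of Theorem 1

By Lemma 6 and Sard's theorem, we can choose a regular value $c_*\in(\min\Psi,0)$ of $\Psi$. The set $\Omega=\{\Psi\le c_*\}$ is compact in $\mathbb S$ and has smooth boundary. The outer boundary of one component of $\Omega$ encloses a closed topological disk $\mathbb D\subset\mathbb S$. On $\partial\mathbb D$, the field $\nabla\Psi$ points outward.

Consider weights with bounded $b$ and $(v,u)\in\Omega\cup\mathbb D$. By Lemma 7, their line has the form (5), with slope $p/q+O(\varepsilon/q)$. For a constant $K_0$ depending only on $\Omega\cup\mathbb D$, it lies strictly between $\ell_0$ and $\ell_1$ on all levels up to $1/(K_0\varepsilon)$. All these weights are therefore locked to $(p,q,j)$.

*Equilibria.* Consider $F_\theta$ on $\{\|b\|\le\varrho\}\times\mathbb D$. For large $\varrho$, it has no zero on the boundary, and this remains true as the term $h'(\theta)B$ is scaled down to zero. The resulting product field points inward, so its Brouwer degree is nonzero [21].

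The norm of $F_\theta$ on the boundary is bounded below uniformly for $\theta\in I$. The true field is continuous by Lemma 1. After multiplication by $G(\theta)^{-1}$, it is uniformly close to $F_\theta$ by (16). It therefore has a zero. This proves part 1.

*Traps.* Let $\theta^\circ$ be $1/2$ or a zero of $h'$. With $\kappa$ and $h$ evaluated at $\theta^\circ$, put
$$V_0(\zeta)=\frac\varsigma2\,b^TMb+\kappa h\,\big(\Psi(v,u)-c_*\big),\qquad\varsigma>0 .$$
We claim that $\varsigma$ can be chosen so that
$$\nabla V_0^TG(\theta^\circ)F_{\theta^\circ}<0\quad\text{on }\{V_0=0\}.\tag{25}$$
If $h'(\theta^\circ)=0$, take $\varsigma=1$. Then $F_{\theta^\circ}=-\nabla V_0$, which does not vanish on $\{V_0=0\}$, and $G$ is positive definite.

If $\theta^\circ=1/2$, then $G$ is block diagonal. Since $B$ is bounded on $\Omega$, the left side of (25) is at most
$$-c\varsigma\|b\|^2+K\varsigma-c\|\nabla\Psi\|^2,$$
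with constants independent of $\varsigma$. On $\{V_0=0\}$ we have $\varsigma\|b\|^2\ge c(c_*-\Psi)$. The function $c_*-\Psi+\|\nabla\Psi\|^2$ has a positive minimum on $\Omega$. Thus (25) holds for small $\varsigma$.

For small $c'>0$, the set $\{V_0\le c'\}$ is compact and $\{V_0<-c'\}$ is nonempty. By compactness, (25) extends to $\{|V_0|\le c'\}$, to all $\theta$ in a neighborhood of $\theta^\circ$, and to the perturbed field (16). Flatten $V_0$ smoothly to a positive constant between the levels $0$ and $c'$, and extend it by that constant. This shows that $\{V_0\le0\}$ is a trap.

Let $\Theta$ be the union of these neighborhoods. Finitely many of them cover any compact $I\subset\Theta$, which proves part 2. Lemma 8 gives part 3.

*Distinct triples give distinct tables.* The table of a locked weight vector determines
$$f(s)=\Big\lfloor\frac{ps+j}{q}\Big\rfloor\qquad\text{for }\ \frac1{2K_0\varepsilon}\le s\le\frac1{K_0\varepsilon}.$$
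Suppose that another admissible triple $(p',q',j')$ gives the same $f$. The interval is longer than $q+q'$, so at its first integer $s$,
$$q'p=\sum_{i=0}^{q'-1}\big(f(s+i+q)-f(s+i)\big)=\sum_{i=0}^{q-1}\big(f(s+i+q')-f(s+i)\big)=qp'.$$
Thus $(p,q)=(p',q')$. If $j<j'$, the floors differ at any $s$ for which $q$ divides $ps+j'$. So $j=j'$ as well.

*Lower bound.* Fix a nondegenerate compact interval $I\subset\Theta$, and put $Q=\varepsilon^{-1+2\beta}$. For prime $q$,
$$\sum_{p=1}^{q-1}\sigma(p/q)=\Big(\sum_{l\le q/2}\frac1l\Big)\sum_{i=1}^{q-1}\frac1{\|i/q\|_{\mathbb Z}}=O(q\log^2q).$$
So all but $o(q)$ numerators have $\sigma(p/q)\le\log^3q$.

There are at least $cQ/\log Q$ primes in $[Q/2,Q]$. Each has at least $cQ$ such numerators with $p/q\in I$. Each resulting fraction allows at least $cQ\varepsilon^{-1+\beta}$ values of $j$. For small $\varepsilon$, this gives at least $\varepsilon^{-4+8\beta}$ admissible triples. Since $\beta$ is arbitrary, the counts for equilibria and for traps are at least $\varepsilon^{-4+o(1)}$.

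*Upper bound.* For every $w$, the difference $\hat Q(x,1;w)-\hat Q(x,2;w)$ is affine in $x$. A set of $m$ points in the plane has $O(m^2)$ subsets cut off by half-planes [22]. Here $m=O(L^2\varepsilon^{-2})$, so there are $O(L^4\varepsilon^{-4})$ routing tables in all. This bounds all three counts from above. $\square$

## IV. Analytical Examples

For cubic costs, the objects of Section III-C are
$$r(t)=t^3-9t^2+18t-6,\qquad R(x)=x^2(x-3)e^{-x}.$$
The potential $\Psi$ depends only on the degree $d$. It is the same for all service rates, cost coefficients, discount factors, temperatures and rational lines.

**Cost of the total backlog.** If $C(x)=|x|^d$, then $h$ is constant and $\Theta=(0,1)$. Every rational slope carries a trap once the traffic is heavy enough.

**Unequal holding costs.** By (17) and Lemma 2, the weights constructed above have stationary cost $(d!\,h(p/q)+o(1))\varepsilon^{-d}$. Take $C(x)=x_1^3+16x_2^3$. The best slope is $4/5$, where $h=16/25$. The triple $(1,2,0)$ is join-the-shortest-queue, where $h=17/8$, about $3.3$ times as much. Both slopes lie in $\Theta$, and every neighborhood of either contains the slopes of $\varepsilon^{-4+o(1)}$ traps.

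**Comparison with [1].** For this basis, SGS does not converge almost surely to a single deterministic vector, which is the conclusion of [1, Theorem 1]. The proof there invokes a small Lipschitz constant for the policy, a condition absent from the statement. In the second example our leading features satisfy Assumption 1 of [1]. If the third condition of that assumption is imposed on every feature, it excludes our lower-order features, as it does two of the four features in the experiments of [1].

## V. Conclusions

With five weights and two servers, SGS has $(1-\rho)^{-4+o(1)}$ distinct equilibrium routing tables and as many traps. In exponent, this is the full number of tables that the approximation can express. The traps arise from the interaction of the lattice with the part of the cost that the features cannot represent.

The theorem has limits. Attraction is proved for slopes in $\Theta$; at other slopes we prove only that equilibria exist. We show that the iterates remain in a trap, without claiming convergence to a point inside it. We have not estimated the capture probability from distant initial weights, or the load at which locking first appears. Possible extensions are to more than two servers and to temperatures that grow with the load.
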